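# Federated Learning from One-Time Users in Mobile Edge Networks: An Arcsine Law for the Learning Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless Federated Learning (FL), the base station hears distant users less often than nearby ones, which biases the model whenever data depend on location. Existing corrections need either each user's link quality or repeated contact with that user. We ask what can be learned when every user transmits once and its path loss is unknown. For the link model of You et al., the answer is an arcsine law. Let $q$ be the decoding probability at the cell edge and let $\theta=\frac{2}{\pi}\arcsin\sqrt q$. Estimating one gradient of the Model-Agnostic Meta-Learning (MAML) objective to mean squared error $\epsilon$ takes $\Theta(\epsilon^{-1/\theta})$ uploads. When users compute near the broadcast model, reaching squared gradient norm $\epsilon$ takes $\epsilon^{-1/2-1/\theta}$ uploads, up to a polylogarithmic factor. The lower bounds allow adaptive power control and messages of any length. The upper bounds come from drawing the transmit power from the arcsine distribution and giving the decoded updates explicit weights of both signs.

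**Index Terms:** Federated learning, model-agnostic meta-learning, participation bias, power control, lower bounds.

## I. Introduction

FL [2] trains a model on data held by user equipments (UEs), which send updates to a base station (BS). When the data are heterogeneous, one can use the MAML objective [3], [4], which scores a model by how well each UE does after one local gradient step. You, Guo, Feng, Yang and Quek [1] study this problem over a fading uplink. In their model a scheduled update is decoded with probability $1/(1+\nu)$, where $\nu$ is inversely proportional to the transmit power. Their algorithm AutoFL takes the UEs' distances as input, transmits at the largest feasible power and averages the decoded updates. They derive a budget of $\mathcal O(\epsilon^{-3})$ rounds, and they observe in experiments that learning deteriorates quickly as the cell grows.

Averaging decoded updates favors the UEs with good links, and so optimizes a reweighted objective [5]. With known channel statistics, this bias can be traded against variance [6]. With unknown statistics, one can estimate each UE's participation rate from its history [5], store its last update [7], or let UEs carry local models from round to round [8], [9]. These three remedies all need the same UEs to return. In a large mobile population, however, a UE may be seen only once. For arbitrary arrivals an error floor is then unavoidable [10], and [5] points to single participation as a case where convergence is impossible without further information.

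Wireless losses are not arbitrary, because the BS knows how the decoding probability responds to power. This suggests a question. *Can the BS learn the unbiased model from one-time UEs of unknown path loss, and how long does that take?*

We show that it can. At infinite power all UEs would be heard equally. The BS cannot request infinite power, but it can request lower powers and extrapolate. Extrapolation amplifies noise, and we determine the unavoidable amplification. As a result, the size of the cell enters the exponent of the learning time.

Several ingredients have precedents. Adding noise in order to extrapolate it away is the idea of SIMEX [11] and of zero-noise extrapolation in quantum computing [12]. In our setting, power acts as an instrument for data missing not at random [13]. Duality between linear estimators and two-point lower bounds, evaluated by complex analysis, underlies the work of Polyanskiy, Suresh and Wu [14], [15]. Power laws for the stability of analytic continuation are classical; see [16]. Our outer iteration is STORM [17], and our optimization lower bound follows the chain paradigm of [18], [19]. Those chains hide directions. A decoded UE reveals the direction of its gradient, so we build a chain that hides signs.

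Our contributions are as follows.

- We give a closed-form power distribution and weight that equalize the influence of all UEs to any desired precision. To our knowledge, this yields the first FL method without an error floor for one-time UEs whose unknown link qualities depend arbitrarily on their data.
- We prove that one aggregation costs $\Theta(\epsilon^{-1/\theta})$ uploads. Measuring the signal-to-interference-plus-noise ratio (SINR) of decoded packets saves exactly a factor $\Theta(\log^2(1/\epsilon))$.
- We prove that the optimal exponent for non-convex learning with local protocols is $\frac12+\frac1\theta$, for both MAML-based and ordinary FL.
- We find the exponents for any number of equal-power Rayleigh interferers and for noise-limited Rayleigh fading.

Section II sets up the model and Section III states the bounds. Section IV presents and analyzes the algorithm, Section V evaluates the formulas, and Section VI concludes. The remaining proofs are in the Appendix.

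## II. System Model and Problem Formulation

### A. Machine Learning Model

UEs are drawn independently from an unknown population. UE $i$ has a loss $f_i:\mathbb R^m\to\mathbb R$, which is the mean of its sample losses. The objective is

$$F(w)=\mathbb E[F_i(w)],\qquad F_i(w)=f_i(w-\alpha\nabla f_i(w)).$$

The case $\alpha=0$ is ordinary FL.

### B. Communication Model

UE $i$ also has a link quality $b_i>0$, which may depend arbitrarily on its data. Neither the UE nor the BS observes $b_i$. For a power $p\in(0,P_{\max}]$, call $x=P_{\max}/p\ge1$ the *back-off*. The upload is decoded when $X_i=b_iH_i>x$, where the fading $H_i$ is an independent ratio of two independent unit exponentials. Therefore

$$\Pr(\text{decoded}\mid b_i=b)=\frac{b}{b+x}=\frac1{1+\nu},\qquad \nu=\frac xb. \tag{1}$$

This is the law used in [1, Eq. (8)] for a scheduled UE, with path loss included in $\nu$. It is exact for a Rayleigh-faded signal limited by one Rayleigh-faded interferer. Theorem 3 treats other laws.

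The default receiver sees only the message or an erasure. A *measuring receiver* also sees the SINR of a decoded upload, or equivalently $X_i$.

In a *uniform cell*, the UEs are spread uniformly over a disc and the path loss exponent is $\kappa\ge2$. If $b_0$ is the link quality at the edge, then $b_i$ has density $\mu(b)=\frac2\kappa b_0^{2/\kappa}b^{-1-2/\kappa}$ on $[b_0,\infty)$.

### C. Problem Formulation

A protocol uses $K$ upload slots. In each slot the BS chooses a model $w$, a power and an instruction, using its past observations and its own randomness. A fresh UE then computes a message from its data and transmits it. Slots have a fixed duration, so $K$ measures the uplink part of the learning time. Scheduling several UEs in parallel is a special case, with each counted as one slot.

A protocol is *$r$-local* if the message depends on the UE's losses only through their restrictions to the ball of radius $r$ around $w$. This allows derivatives of any order, and any number of local steps that stay in the ball.

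We seek the smallest $K$ that achieves a given accuracy for every admissible population.

## III. Analysis of the Learning Time

### A. Preliminaries

**Assumption 1.** Every $f_i$ is twice differentiable, with $\|\nabla f_i\|\le B$, $\|\nabla^2f_i\|\le L$ and a $\rho$-Lipschitz Hessian. Sample gradients and Hessians are unbiased, with variances at most $\sigma_G^2$ and $\sigma_H^2$. Moreover, $\alpha\in[0,1/L]$, $F$ is finite, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** For a known $q\in(0,1)$, every UE has $b_i\ge b_0:=q/(1-q)$. That is, every UE is decoded with probability at least $q$ at full power.

Fix $B,L,\rho,\Delta>0$ and $r>\alpha B$, and put

$$\psi=\arcsin\sqrt q,\qquad \theta=2\psi/\pi.$$

Constants $c,C>0$ may depend on all the fixed parameters, including $q$, but not on the accuracy or on $m$.

**Definition 1.** A random $\hat w$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$. Let $K_{\rm agg}(\epsilon)$ be the least number of slots with which a protocol can output $\hat g$ satisfying $\mathbb E\|\hat g-\nabla F(0)\|^2\le\epsilon$. Let $K_{\rm loc}(\epsilon)$ be the least number with which an $r$-local protocol can output an $\epsilon$-FOSP. Both are worst cases over $m$ and over populations satisfying Assumptions 1 and 2.

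Let $\Pi_B$ denote projection onto the ball of radius $B$. From three independent batches of size $d$, a UE computes

$$\tilde\nabla F_i(w)=\big(I-\alpha\tilde\nabla^2f_i(w)\big)\,\tilde\nabla f_i\big(w-\alpha\Pi_B\tilde\nabla f_i(w)\big).$$

Apart from the projection, this is the estimator of [1], [4].

**Lemma 1** (essentially [4]). *We have $\|\nabla F_i\|\le2B$, and $\nabla F_i$ is Lipschitz with constant $L_F=4L+\alpha\rho B$. Also,*

$$\mathbb E\|\tilde\nabla F_i(w)-\nabla F_i(w)\|^2\le\sigma_F^2/d,\qquad \sigma_F^2=8\sigma_G^2+\alpha^2\sigma_H^2(B^2+\sigma_G^2).$$

*Proof.* Write $\nabla F_i=(I-\alpha\nabla^2f_i)g$ with $g=\nabla f_i(w-\alpha\nabla f_i(w))$. The first factor has norm at most $2$ and is $\alpha\rho$-Lipschitz. The second has norm at most $B$ and is $2L$-Lipschitz. This gives the first two claims.

The sampled version $\tilde g$ of $g$ satisfies $\mathbb E\|\tilde g-g\|^2\le2\sigma_G^2/d$ and $\mathbb E\|\tilde g\|^2\le B^2+\sigma_G^2$. The estimation error is the sum of the uncorrelated terms $(I-\alpha\nabla^2f_i)(\tilde g-g)$ and $-\alpha(\tilde\nabla^2f_i-\nabla^2f_i)\tilde g$. ∎

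The next lemma equalizes all UEs without identifying any link quality.

**Lemma 2.** *Let $\lambda>0$. Draw $U$ uniformly from $(0,\pi/2)$, transmit at power $P_{\max}\cos^2U$, and set*

$$W=M\cos(\lambda s)\,\mathbf 1\{\text{decoded}\},\qquad \sinh s=\cos\psi\tan U,\qquad M=\frac{\cosh(\pi\lambda/2)}{\cosh(\psi\lambda)}. \tag{2}$$

*Then, for every $b\ge b_0$,*

$$\mathbb E[W\mid b]=1-\frac{\cos(\lambda v)}{\sqrt{1+b}\,\cosh(\psi\lambda)},\qquad \cosh^2v=(1-q)(1+b). \tag{3}$$

*In particular, if $\cosh(\psi\lambda)=1/\delta$ with $\delta\le\frac12$, then*

$$|\mathbb E[W\mid b]-1|\le\delta,\qquad |W|\le M\le(2/\delta)^{1/\theta-1}. \tag{4}$$

*A measuring receiver obtains the same conditional mean at full power, with a weight bounded by $CM/\log(1/\delta)$.*

Conversely, a property of the population can be almost invisible at every power.

**Lemma 3.** *In a uniform cell, for every sufficiently small $\delta>0$ there is a label $Y\in\{\pm1\}$, jointly distributed with $b$, such that $\mathbb EY=\delta$ and the following holds. At any power, let $P_1$ be the law of the receiver's observation when the UE sends $Y$. Let $P_0$ be its law when the UE sends an independent fair sign. Then $\mathrm{KL}(P_1\|P_0)\le\eta$, where*

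$$\eta=C\delta^{2/\theta}\ \ \text{(default receiver)},\qquad \eta=C\delta^{2/\theta}\log^2(1/\delta)\ \ \text{(measuring receiver)}.$$

*The same bound holds when the UE sends $-Y$.*

Lemmas 2 and 3 are proved in Appendices A and B.

### B. Matching Bounds

All statements below are for $\epsilon\to0$. All lower bounds hold even if the BS knows that the cell is uniform and messages have unlimited length.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$K_{\rm agg}(\epsilon)=\Theta\big(\epsilon^{-1/\theta}\big).$$

*With a measuring receiver, $K_{\rm agg}(\epsilon)=\Theta\big(\epsilon^{-1/\theta}/\log^2(1/\epsilon)\big)$. The same lower bounds apply to any protocol, local or not, that finds an $\epsilon$-FOSP, even for convex losses with $m=1$.*

**Theorem 2.** *Under Assumptions 1 and 2,*

$$c\,\big(\epsilon\log^2(1/\epsilon)\big)^{-\frac12-\frac1\theta}\le K_{\rm loc}(\epsilon)\le C\,\epsilon^{-\frac12-\frac1\theta}.$$

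*With a measuring receiver, both bounds are divided by $\log^2(1/\epsilon)$.*

The upper bounds are proved in Section IV and the lower bounds in Appendices C and D.

With $N$ Rayleigh interferers of equal power, the decoding probability becomes $(1+\nu)^{-N}$. With noise alone it becomes $e^{-\nu}$. In both cases we keep $\nu=x/b$ and let $q$ denote the decoding probability at the edge at full power.

**Theorem 3.** *Consider the default receiver. For the law $(1+\nu)^{-N}$ with a fixed integer $N\ge1$, Theorems 1 and 2 hold up to powers of $\log(1/\epsilon)$, with $\theta$ replaced by*

$$\theta_N=\frac2\pi\arcsin\big(q^{1/(2N)}\big).$$

*For the law $e^{-\nu}$, we have $K_{\rm agg}=\epsilon^{-1+o(1)}$ and $K_{\rm loc}=\epsilon^{-3/2+o(1)}$.*

The proof is in Appendix E.

### C. Discussions

If the $b_i$ were known, the weight $W=(1+1/b_i)\mathbf 1\{\text{decoded}\}$ at full power would be unbiased and bounded by $1/q$. Section IV would then give $\mathcal O(\epsilon^{-3/2})$ slots. Under (1), not knowing the path loss therefore adds $1/\theta-1$ to the exponent.

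**Corollary 1.** *Under (1), if $q<1/4$, no protocol that schedules a bounded number of one-time UEs per round can guarantee an $\epsilon$-FOSP in $\mathcal O(\epsilon^{-3})$ rounds.*

*Proof.* Here $\theta<1/3$, so Theorem 1 applies. ∎

Thus the round budget that [1] derives for a fixed set of UEs does not carry over to one-time UEs in a large cell.

**Remark 1.** With the default receiver, the power must vary. Suppose that only the back-offs $x_1,\dots,x_l$ are available. The functions $1,\frac b{b+x_1},\dots,\frac b{b+x_l}$ are bounded and linearly independent in $L^2(\mu)$. Let $\mathbb E[Y\mid b]$ be a small positive multiple of the component of $1$ orthogonal to the others. Then $\mathbb EY>0$ and $\eta=0$, so Appendix C gives an error floor that is independent of $K$.

**Remark 2.** Weights that depend only on the power must take both signs. For nonnegative weights, (1) gives $\mathbb E[W\mid b_0]\le q\lim_{b\to\infty}\mathbb E[W\mid b]$, which contradicts (4) for small $\delta$.

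## IV. Arcsine Federated Learning (ArcFL)

### A. Implementation

Given $\delta\in(0,\frac12]$, take $W$ and $M$ from (4), and set

$$G=4B+2\sigma_F,\quad \beta=\min\Big\{\frac1{4L_F},\frac{r-\alpha B}G\Big\},\quad n=\Big\lceil\frac{M^2}\delta\Big\rceil,\quad J=d=\lceil\delta^{-2}\rceil.$$

For a measuring receiver, use its weight from Lemma 2 and let $M$ denote the bound on that weight.

**Algorithm 1: ArcFL**

1. Set $w_0=0$ and $g_{-1}=0$.
2. For $j=0,\dots,J-1$:
   - Each of $n$ fresh UEs computes $u_i=\tilde\nabla F_i(w_j)-(1-\delta)\tilde\nabla F_i(w_{j-1})$. The second term is omitted when $j=0$.
   - Each transmits $u_i$ at a power drawn independently as in Lemma 2.
   - The BS sets $g_j=\Pi_G\big[(1-\delta)g_{j-1}+\frac1n\sum_iW_iu_i\big]$ and $w_{j+1}=w_j-\beta g_j$.
3. Output one of $w_0,\dots,w_{J-1}$ uniformly at random.

Each UE uploads one model-sized vector and uses $6d$ samples. With the choice of $\delta$ below, $d=\mathcal O(1/\epsilon)$, as in [1]. All evaluations lie within distance $\beta G+\alpha B\le r$ of $w_j$, so ArcFL is $r$-local.

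### B. Proof of the Upper Bounds

Let $\bar g(w)=\mathbb E[W_i\tilde\nabla F_i(w)]$. Given $b_i$, the weight is independent of the UE's data. Lemma 1 and (4) therefore give

$$\|\bar g(w)\|\le G,\qquad \|\bar g(w)-\nabla F(w)\|\le2B\delta+2\sigma_F/\sqrt d\le G\delta. \tag{5}$$

*Theorem 1.* The average of $K$ independent copies of $W_i\tilde\nabla F_i(0)$ has mean squared error at most $G^2(\delta^2+M^2/K)$. Take $\delta^2=\epsilon/(2G^2)$ and $K=\lceil M^2/\delta^2\rceil$, and apply Lemma 2.

*Theorem 2.* Let $e_j=g_j-\bar g(w_j)$. For $j\ge1$, write $u_i$ as the sum of $\nabla F_i(w_j)-\nabla F_i(w_{j-1})$, the term $\delta\nabla F_i(w_{j-1})$, and two sampling errors. Conditionally on the past,

$$\mathbb E\|u_i\|^2\le4\big(L_F^2\beta^2\|g_{j-1}\|^2+4B^2\delta^2+2\sigma_F^2\delta^2\big)\le\tfrac14\|g_{j-1}\|^2+2G^2\delta^2.$$

The conditional mean of $W_iu_i$ is $\bar g(w_j)-(1-\delta)\bar g(w_{j-1})$. By (5), the projection does not increase the distance to $\bar g(w_j)$. Since $M^2/n\le\delta$, we obtain $\mathbb E\|e_0\|^2\le\delta G^2$ and

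$$\mathbb E\|e_j\|^2\le(1-\delta)\mathbb E\|e_{j-1}\|^2+\tfrac\delta4\mathbb E\|g_{j-1}\|^2+2G^2\delta^3.$$

Summing over $j$ gives

$$\sum_{j<J}\mathbb E\|e_j\|^2\le G^2+\tfrac14\sum_{j<J}\mathbb E\|g_j\|^2+2G^2\delta^2J. \tag{6}$$

Smoothness, $\beta L_F\le\frac14$ and (5) imply

$$F(w_{j+1})\le F(w_j)-\tfrac\beta2\|\nabla F(w_j)\|^2-\tfrac{3\beta}8\|g_j\|^2+\beta\|e_j\|^2+\beta G^2\delta^2.$$

Sum this inequality and insert (6). The terms in $\|g_j\|^2$ have a negative total coefficient, so

$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(w_j)\|^2\le\Big(\frac{2\Delta}\beta+8G^2\Big)\delta^2.$$

Hence $\delta=c\sqrt\epsilon$ yields an $\epsilon$-FOSP. The number of slots is $nJ=\mathcal O(M^2\delta^{-3})$, and Lemma 2 gives the claimed bound for each receiver. ∎

## V. Performance Evaluation

This section evaluates the formulas; we report no training experiments. Table I lists the optimal exponents of $1/\epsilon$.

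**Table I. Optimal exponents**

| Edge decoding probability $q$ | 0.9 | 3/4 | 1/2 | 1/4 | 0.1 |
|---|---|---|---|---|---|
| $K_{\rm agg}$, law (1) | 1.26 | 3/2 | 2 | 3 | 4.88 |
| $K_{\rm loc}$, law (1) | 1.76 | 2 | 5/2 | 7/2 | 5.38 |
| $K_{\rm loc}$, four interferers | 1.61 | 1.70 | 1.85 | 2.07 | 2.35 |

*Effect of the cell radius.* Let $R$ be the radius, and let $R_*$ be the distance at which half of the full-power uploads are decoded. Then $\tan^2\psi=b_0=(R_*/R)^\kappa$. For large cells, $1/\theta\sim\frac\pi2(R/R_*)^{\kappa/2}$, so the exponent itself grows polynomially with the radius.

*Effect of model mismatch.* Suppose that the true decoding probability differs from (1) by at most $\varepsilon_0$, uniformly. The weight (2) then has conditional mean within $\delta+M\varepsilon_0$ of $1$. The choice $\delta=\varepsilon_0^\theta$ makes this error $\mathcal O(\varepsilon_0^\theta)$. Our guarantee thus requires a more accurate link model in a larger cell.

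## VI. Conclusions

A BS can remove outage bias without knowing any UE's path loss and without meeting any UE twice. The cost is a power of the accuracy, with exponent determined by $\frac2\pi\arcsin\sqrt q$. The bounds match up to constants for aggregation, and up to logarithms for learning with local protocols. For non-local protocols, our bounds place the learning exponent between $1/\theta$ and $1/2+1/\theta$, and we do not determine it.

## Appendix

### A. Proof of Lemma 2

The back-off is $x=1/\cos^2U=(\cosh^2s-q)/(1-q)$. Differentiating $U=\arctan(\sinh s/\cos\psi)$ shows that $s$ has the decreasing density

$$\varpi(s)=\frac{2\cos\psi\cosh s}{\pi(\cosh^2s-q)},\qquad s>0.$$

Also, $(1-q)(b+x)=\cosh^2s+\sinh^2v=\cosh(s+v)\cosh(s-v)$. Therefore

$$\begin{aligned}
I(b):=\mathbb E\Big[\frac{x\cos\lambda s}{b+x}\Big]&=\frac{2\cos\psi}\pi\int_0^\infty\frac{\cosh s\,\cos\lambda s}{\cosh(s+v)\cosh(s-v)}\,ds\\
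&=\frac{\cos\psi}{\pi\cosh v}\int_{\mathbb R}\frac{\cos\lambda s}{\cosh(s-v)}\,ds=\frac{\cos\psi\,\cos\lambda v}{\cosh v\,\cosh(\pi\lambda/2)}.
\end{aligned}$$

We used $\cosh(s+v)+\cosh(s-v)=2\cosh s\cosh v$ and $\int_{\mathbb R}e^{\mathrm i\lambda s}\operatorname{sech}s\,ds=\pi\operatorname{sech}(\pi\lambda/2)$.

The integrals and the final expression are analytic in $v$ for $|\operatorname{Im}v|<\pi/2$. The identity thus holds at $v=\mathrm i\psi$, which corresponds to $b=0$, and gives $I(0)=1/M$. Since $\mathbb E[W\mid b]=M(I(0)-I(b))$, formula (3) follows.

For $b\ge b_0$, the number $v$ is real, which gives the first bound in (4). The second follows from $M\le e^{(\pi/2-\psi)\lambda}$ and $e^{\psi\lambda}\le2/\delta$.

A measuring receiver at full power can compute $\mathbb E[W\mid X]$. This is zero if $X\le1$. Otherwise it equals $M\int_0^{s_X}\cos(\lambda s)\varpi(s)\,ds$, where $s_X$ corresponds to the back-off $X$. By the second mean value theorem, its modulus is at most $M\varpi(0)/\lambda$. Finally, $\lambda\ge\psi^{-1}\log(1/\delta)$. ∎

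### B. Proof of Lemma 3

Let $\lambda\ge1$. For $x\in\mathbb C\setminus(-\infty,-b_0]$, the equation $\cosh^2s=q+(1-q)x$ determines $s$ up to sign in the strip $|\operatorname{Im}s|<\pi/2$. Define

$$S(x)=-\frac{\tanh(s/2)\,\sin\lambda s}{(1+\cosh s)^4\cosh(\pi\lambda/2)}.$$

This expression is even in $s$, so $S$ is analytic in $x$. It is real for real $x>-b_0$ and extends continuously to each side of the cut.

On the strip, $\operatorname{Re}\cosh s\ge0$. Hence $|\tanh(s/2)|\le1$ and $|1+\cosh s|^2\ge1+|\cosh s|^2$. Together with $|\sin\lambda s|\le\cosh(\lambda\operatorname{Im}s)$, this gives

$$|S(x)|\le\big(1+|q+(1-q)x|\big)^{-2}.$$

Cauchy's formula, with the contour collapsed onto the cut, now yields

$$S(x)=\int_{b_0}^\infty\frac{k(b)}{b+x}\,db,\qquad k(b)=-\frac1\pi\operatorname{Im}S(-b+\mathrm i0),\qquad |k(b)|\le\frac C{(1+b)^2}.$$

There is therefore a constant $c_0>0$, independent of $\lambda$, such that $\mathbb E[Y\mid b]:=c_0k(b)/(b\mu(b))$ lies in $[-1,1]$. For this label, (1) gives

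$$\mathbb E[Y\mathbf 1\{X>x\}]=c_0S(x),\qquad x\ge0. \tag{7}$$

At $x=0$ we have $s=\mathrm i\psi'$ with $\psi'=\pi/2-\psi$. Thus

$$\delta:=\mathbb EY=\frac{c_0\tan(\psi'/2)\sinh(\lambda\psi')}{(1+\sqrt q)^4\cosh(\pi\lambda/2)}=\Theta(e^{-\psi\lambda}).$$

By continuity, every small $\delta$ is attained, and $e^{-\pi\lambda}=\Theta(\delta^{2/\theta})$.

We bound the KL divergence by the $\chi^2$ divergence, which is the same for $Y$ and $-Y$. For $x\ge1$, the number $s$ is real and $\Pr(X>x)\ge b_0/(b_0+x)=q/\cosh^2s$. For the default receiver, (7) gives

$$\chi^2=\frac{c_0^2S(x)^2}{\Pr(X>x)}\le Ce^{-\pi\lambda}.$$

For a measuring receiver it suffices to treat full power, because that observation determines the observation at any lower power. For $x\ge1$ and $s\ge0$, the density of $X$ satisfies $f_X(x)=\mathbb E[b/(b+x)^2]\ge c\cosh^{-4}s$. Using $|\sin\lambda s|\le\lambda\min(s,1)$, we also have

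$$|dS/ds|\le C\lambda e^{-\pi\lambda/2}\tanh s\,\cosh^{-4}s.$$

Since $dx=\sinh(2s)\,ds/(1-q)$,

$$\chi^2=c_0^2\int_1^\infty\frac{S'(x)^2}{f_X(x)}\,dx\le C\lambda^2e^{-\pi\lambda}\int_0^\infty\frac{\tanh^2s}{\sinh(2s)\cosh^4s}\,ds.$$

The last integral is finite. ∎

### C. Lower Bound in Theorem 1

Let $\tau$ be a uniformly random unknown sign, and take $(b,Y)$ from Lemma 3. According to an independent fair coin, a UE has one of the two noiseless losses

$$f_i(w)=B\tau Yw\qquad\text{or}\qquad f_i(w)=2B\delta\sqrt{1+w^2}.$$

Up to an additive constant, $F(w)=\frac12B\tau\delta w+F^{\rm e}(w)$, where $F^{\rm e}$ is even and $F^{\rm e}(w)=B\delta\sqrt{1+w^2}+\mathcal O(\delta^2)$ uniformly in $w$. For small $\delta$, Assumption 1 holds and the derivative of $F^{\rm e}$ has the sign of $w$. Hence $F'(0)=B\tau\delta/2$, and $|F'(w)|\ge B\delta/2$ whenever $\tau w\ge0$.

Give the BS the entire loss of every decoded UE. This loss depends on $(\tau,Y)$ only through $\tau Y$. Suppose that $K\eta\le1/8$. By Lemma 3, the chain rule and Pinsker's inequality, the transcript under either value of $\tau$ is within total variation $1/4$ of a common law. Any guess of $\tau$ therefore errs with probability at least $1/4$.

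Apply this to the guess $\operatorname{sign}\hat g$ or $-\operatorname{sign}\hat w$. In either problem, the expected squared error is at least $B^2\delta^2/16$ for some $\tau$. With $\delta=5\sqrt\epsilon/B$, accuracy $\epsilon$ forces $K>1/(8\eta)$. ∎

### D. Lower Bound in Theorem 2

The BS will have to discover a sequence of keys, one at a time, and its only clue to the current key will be the label of Lemma 3. Take a small $\delta$ and the corresponding $\eta$, and set

$$T=\lfloor1/\delta\rfloor,\qquad n_0=\lfloor1/(8\eta)\rfloor,\qquad D=\lceil\log_2(4n_0+4)\rceil=\mathcal O(\log(1/\delta)).$$

**Step 1: The chain.** Draw independent uniform keys $\tau^1,\dots,\tau^T\in\{\pm1\}^D$. For $y=(y^1,\dots,y^T)\in\mathbb R^{TD}$, define

$$R_0=0,\qquad R_t(y)=\Big(\sum_{l\le t}\|y^l-7\tau^l\|^2\Big)^{1/2}.$$

Fix four smooth functions on $\mathbb R$ whose first three derivatives are bounded:

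- $\Gamma$ is nondecreasing, zero on $(-\infty,\frac12]$ and constant on $[6,\infty)$, with $\Gamma'\ge1$ on $[1,5]$.
- $A$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$.
- $h$ is bounded and nondecreasing, with $h(u)=u$ on $[-8,8]$.
- $\zeta$ is even and convex, vanishes on $[-7,7]$, and has $\zeta'=1$ on $[8,\infty)$.

The gate $A_t(y)=A(R_{t-1})A(6-R_t)$ is supported in $\{R_{t-1}\le2,\ R_t\ge4\}$. These closed sets are disjoint, because $R_t$ is nondecreasing in $t$.

A UE has a label $Y$ and an independent uniform index $j\in\{1,\dots,D\}$. Put

$$\Phi(y)=\delta\Lambda\sum_t\Gamma(R_t)+\sum_tA_t(y)\big[\delta h(y_j^t)^2+49\delta-14\,Y\tau_j^t\,h(y_j^t)\big].$$

Averaging over $(Y,j)$ gives $\mathbb E\Phi=\delta V$, where

$$V=\Lambda\sum_t\Gamma(R_t)+Q,\qquad Q=\frac1D\sum_tA_t\sum_j\big(h(y_j^t)-7\tau_j^t\big)^2.$$

The radial functions $\Gamma(R_t)$, $A(R_t)$ and $A(6-R_t)$ are constant for $R_t\le\frac12$. Their first three derivatives thus have dimension-free bounds in operator norm. The gates have disjoint supports, so $\|\nabla Q\|\le C_1$ for an absolute constant $C_1$. We set $\Lambda=C_1+1$. Since $\delta T\le1$, the function $\Phi$ and its first three derivatives are bounded by an absolute constant.

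**Step 2: Stationarity requires all the keys.** Call a vector *outward at $y$* if each coordinate is a nonnegative multiple of the corresponding $y_j^t-7\tau_j^t$. Any two outward vectors have a nonnegative inner product, and every $\nabla\Gamma(R_t)$ is outward. Let $o$ be an outward vector with $|o_j^t|\ge\frac12$ whenever $|y_j^t|>8$. We claim that

$$R_T(y)>1\quad\Longrightarrow\quad\|\nabla V(y)+o\|\ge\frac1{2D}. \tag{8}$$

Suppose first that $R_t\in[1,5]$ for some $t$. The unit vector $\nabla R_t$ is outward, so $\langle\nabla R_t,\nabla V+o\rangle\ge\Lambda-C_1=1$.

Otherwise there is a $t$ with $R_{t-1}<1$ and $R_t>5$. Near $y$, the gate $A_t$ equals $1$ and the other gates vanish. Then $\nabla Q$ is also outward, and $\|\nabla V+o\|\ge\max\{\|\nabla Q\|,\|o\|\}$. If some $|y_j^t|>8$, then $\|o\|\ge\frac12$. If not, then $\|\nabla Q\|=\frac2D\|y^t-7\tau^t\|>\frac2D\sqrt{24}$. This proves (8).

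**Step 3: Realization as a MAML objective.** Write $w=(ry,z)\in\mathbb R^{TD+1}$. The extra coordinate $z$ will prevent the adaptation step from distorting $\Phi$.

Choose a small constant $a_0>0$ with $\alpha a_0\le\frac12$. If $\alpha>0$, let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $|z|\le\alpha a_0/3$, and equal to $1$ for $|z|\ge2\alpha a_0/3$. If $\alpha=0$, let $\varphi\equiv1$. Then choose a sufficiently small constant $a>0$. A UE has one of the noiseless losses

$$f^{\rm I}=a_0\varsigma z+a\varphi(z)\Phi(y),\qquad f^{\rm II}=a_0\sqrt{1+z^2}+a\delta\sum_{t,j}\zeta(y_j^t).$$

The type and the sign $\varsigma$ are fair coins, independent of each other and of $(b,Y,j)$.

The derivative bounds in Assumption 1 follow from Step 1 and $\delta\sqrt{TD}\to0$. A type I meta-loss differs from $a_0\varsigma z$ by at most $a_0\alpha B+Ca$, and $\mathbb E\varsigma=0$. A type II meta-loss is nonnegative and equals $a_0$ at the origin. Hence $F(0)-\inf F\le\Delta$ when $a_0$ and $a$ are small.

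Suppose that $\alpha>0$ and $|z|\ge\alpha a_0/3$. For type I, $\partial_zF_i=a_0\varsigma+\mathcal O(a)$, which has mean $\mathcal O(a)$. For type II, the condition $\alpha a_0\le\frac12$ gives

$$|\partial_zF_i|\ge\frac{a_0|z|}{2\sqrt{4+z^2}}.$$

For small $a$, it follows that $\|\nabla F\|\ge c$ in this region.

Now suppose that $|z|<\alpha a_0/3$. The type I adaptation step leaves $y$ unchanged and moves $z$ to a point where $\varphi=1$. Thus $F_i=a_0\varsigma z-\alpha a_0^2+a\Phi(y)$. When $\alpha=0$, this identity holds everywhere. In both cases, the first $TD$ coordinates of $\nabla F$ are $\frac{a\delta}{2r}(\nabla V+o)$, where

$$o_j^t=\big(1-\alpha'\zeta''(y_j^t)\big)\,\zeta'\big(y_j^t-\alpha'\zeta'(y_j^t)\big),\qquad \alpha'=\alpha a\delta/r^2.$$

For small $\delta$, this coordinate vanishes when $|y_j^t|\le7$, is never opposite in sign to $y_j^t$, and has modulus at least $\frac12$ when $|y_j^t|>8$. So (8) applies. For small $\delta$ and every $w$, we conclude that

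$$\|\nabla F(w)\|<\frac{a\delta}{4rD}\quad\Longrightarrow\quad\operatorname{sign}y^t=\tau^t\ \text{ for all }t. \tag{9}$$

**Step 4: Each key takes many slots.** Give the BS the entire restriction of each decoded loss to the $r$-ball around the broadcast point. In the variable $y$, this ball has radius $1$. After slot $K$, let the protocol broadcast its output forever.

Divide the run into phases, starting with phase $1$. In phase $t$, the BS is told $\tau^1,\dots,\tau^{t-1}$. A broadcast point is a *hit* if $\operatorname{sign}y^t=\tau^t$. A hit ends the phase, and the same point is immediately tested against the next key. The slot is charged to the first phase in which the test fails. Let $N_t$ be the number of slots charged to phase $t$, with $N_t=\infty$ if that phase is never completed. If the output has all its signs correct, then $\sum_tN_t\le K$.

Consider a slot charged to phase $t$. At the broadcast point $R_t\ge7$, so $R_l\ge6$ on the ball for all $l\ge t$. On the ball, therefore, $\Gamma(R_l)$ is constant for $l\ge t$, the gates $A_l$ vanish for $l>t$, and $A_t=A(R_{t-1})$. There are two cases, and the earlier keys determine which one occurs.

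- If $R_{t-1}>3$ at the center, then $A_t$ vanishes on the ball. The restricted loss does not involve $\tau^t,\dots,\tau^T$.
- If $R_{t-1}\le3$ at the center, then all gates $A_l$ with $l<t$ vanish on the ball. The restricted loss depends on $(Y,\tau^t,\dots,\tau^T)$ only through the product $Y\tau_j^t$.

In particular, $\tau^t$ is still uniform when phase $t$ begins. Condition on the history at that moment. Let $P_1$ be the joint law of $\tau^t$ and $n_0$ further slots that are answered by the two rules above, whether or not hits occur. The true run agrees with this process until its first hit. Define $P_0$ in the same way, with $Y\tau_j^t$ replaced by an independent fair sign.

Under $P_0$, the broadcast points are independent of $\tau^t$. A hit among the first $n_0+1$ points thus has probability at most $(n_0+1)2^{-D}\le\frac14$. Lemma 3 and the chain rule give $\mathrm{KL}(P_1\|P_0)\le n_0\eta\le\frac18$. By Pinsker's inequality, $\Pr(N_t\le n_0)\le\frac12$.

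By Markov's inequality, with probability at least $\frac13$ more than $T/4$ of the $N_t$ exceed $n_0$. If $K\le n_0T/4$, then (9) shows that for some choice of the keys

$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac13\Big(\frac{a\delta}{4rD}\Big)^2.$$

This exceeds $\epsilon$ for $\delta=C\sqrt\epsilon\log(1/\epsilon)$ with $C$ large. Hence $K_{\rm loc}(\epsilon)>n_0T/4\ge c/(\delta\eta)$, which is the claimed bound for each receiver. ∎

### E. Proof of Theorem 3

Section IV and Appendices C and D use the channel only through a weight with parameters $(\delta,M)$ and a label with parameters $(\delta,\eta)$. It suffices to supply these.

Any finite signed measure $\gamma$ on the back-offs $[1,\infty)$ defines a weight. Draw $x$ from $|\gamma|/\|\gamma\|$, and give a decoded upload the weight $\pm\|\gamma\|$ according to the sign of $\gamma$ at $x$. Then $M=\|\gamma\|$, and $\mathbb E[W\mid b]$ is the $\gamma$-integral of the decoding probability.

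For the law $(1+\nu)^{-N}$ with $N\ge2$, we have $b_0/(1+b_0)=q^{1/N}$. We use the objects of Appendices A and B with $q^{1/N}$ in place of $q$, so that $2\psi/\pi=\theta_N$. Let $\lambda\ge1$.

**Weight for $(1+\nu)^{-N}$.** The function $\Psi(b)=\cos(\lambda v)/(\sqrt{1+b}\cosh\psi\lambda)$ is analytic off $(-\infty,-1]$. It satisfies $\Psi(0)=1$ and $|\Psi(b)|\le e^{(\pi/2-\psi)\lambda}|1+b|^{-1/2}$. Its $l$th derivative at $0$ is $\mathcal O(\lambda^l)$.

The function $u(b)=1/(1+\sqrt{1+b})$ has $|u|\le1$ and $u'(0)\ne0$. Expanding $1/\Psi$ in powers of $u-u(0)$ gives a real polynomial $P$ of degree less than $N$, with coefficients $\mathcal O(\lambda^{N-1})$, such that

$$\omega(b):=1-\Psi(b)P(u(b))=\mathcal O(b^N)\quad\text{as }b\to0.$$

For $b\ge b_0$ we have $|\omega(b)-1|\le C\lambda^{N-1}e^{-\psi\lambda}$. Cauchy's formula for $\omega(b)/b$ gives

$$\omega(b)=\int_1^\infty\frac{b}{b+x}\,\gamma_1(x)\,dx,\qquad |\gamma_1(x)|\le\frac{C\lambda^{N-1}e^{(\pi/2-\psi)\lambda}}{x\sqrt{x-1}}.$$

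The zero of order $N$ at $b=0$ forces $\int_1^\infty x^{-l}\gamma_1(x)\,dx=0$ for $1\le l\le N-1$.

Now insert Euler's integral $(1+\nu)^{-1}=(N-1)\int_0^1(1-t)^{N-2}(1+\nu t)^{-N}dt$. We obtain $\omega(b)=\int_0^\infty(1+x'/b)^{-N}\gamma(x')\,dx'$, where

$$\gamma(x')=(N-1)\int_{\max(1,x')}^\infty\Big(1-\frac{x'}x\Big)^{N-2}\frac{\gamma_1(x)}x\,dx.$$

The vanishing moments make $\gamma$ zero on $(0,1)$, so only feasible powers are used. Moreover, $\|\gamma\|_1\le\|\gamma_1\|_1\le C\lambda^{N-1}e^{(\pi/2-\psi)\lambda}$. This is (4) with $\theta_N$, up to logarithms.

**Label for $(1+\nu)^{-N}$.** Keep the label of Appendix B. The operator $1+\frac xl\partial_x$ maps $(1+x/b)^{-l}$ to $(1+x/b)^{-l-1}$. Hence

$$\mathbb E[Y\mathbf 1\{\text{decoded}\}]=c_0\prod_{l=1}^{N-1}\Big(1+\frac xl\partial_x\Big)S(x).$$

Fix $x\ge1$, and let $s'$ correspond to a complex $x'$ with $|x'-x|\le x/(2\lambda^2)$. Then $\xi:=1/\cosh^2s'$ has the form $\xi_0(1+\varepsilon')$ with $0<\xi_0\le1$ and $|\varepsilon'|\le\lambda^{-2}$. Consequently,

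$$\cos(2\operatorname{Im}s')=|\cosh s'|^2-|\sinh s'|^2=\frac{1-|1-\xi|}{|\xi|}\ge\frac{1-|\varepsilon'|}{1+|\varepsilon'|}\ge1-2\lambda^{-2}.$$

So $|\operatorname{Im}s'|\le\pi/(2\lambda)$, and $|S(x')|\le Ce^{-\pi\lambda/2}x^{-2}$ on this disc. Cauchy's estimates give $|x^lS^{(l)}(x)|\le C\lambda^{2l}e^{-\pi\lambda/2}x^{-2}$ for $l<N$.

The decoding probability is at least $2^{-N}\Pr(b\ge x)\ge c/x$. The $\chi^2$ calculation of Appendix B therefore allows $\eta=C\lambda^{4N}e^{-\pi\lambda}$, while $\delta=\Theta(e^{-\psi\lambda})$. This is Lemma 3 with $\theta_N$, up to logarithms.

**The law $e^{-\nu}$.** Let $\gamma$ consist of the Lagrange weights that extrapolate from the nodes $1+j/l$, $0\le j\le l$, to $x=0$. The interpolation remainder and the explicit weights give

$$\Big|\int e^{-x/b}\gamma(dx)-1\Big|\le\frac{(2/b_0)^{l+1}}{(l+1)!},\qquad \|\gamma\|\le\sum_{j=0}^l\frac{(2l)^l}{j!\,(l-j)!}\le(4e)^l.$$

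Error $\delta$ is reached with $l=\mathcal O(\log(1/\delta)/\log\log(1/\delta))$, so $M=\delta^{-o(1)}$. For the lower bounds, take $Y$ independent of $b$ with mean $\delta$, which allows $\eta=\delta^2$. ∎
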